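\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\htau}{\widehat{\tau}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumptions}[lemma]{Assumptions}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[A Short Proof of the Lifting Bound]{A Short Proof of the Bound on Lifting Continuous-State Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \textit{lift} of a Markov chain is a chain on a larger state space whose stationary transitions project to those of the original. Ramanan and Smith showed that, for a class of lazy chains on continuous state spaces, lifting can at best reduce the mixing time to its square root, up to explicit factors. Their proof extends the evolving set method and then passes to the limit along a sequence of finite chains. In this paper, we give a short proof that works on the original state space and needs no tool beyond the Cauchy--Schwarz inequality. It rests on the observation that, over one mixing time of the lift, any observable crosses its median with probability at least $\frac14$. The resulting bound has one logarithmic factor fewer, and it does not require reversibility.
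\end{abstract}

\maketitle

\section{Introduction}

The cost of a Markov chain Monte Carlo algorithm is governed by the time that its chain takes to approach the target distribution $\pi$. One way to lower this cost is to \textit{lift} the chain, that is, to attach to each state some extra information, such as a direction of travel, while keeping the same stationary flow between the original states. For the random walk on a cycle of length $n$, this reduces the mixing time from order $n^{2}$ to order $n$ \cite{DHN00}. Can a lift ever do much better?

Chen, Lov\'asz and Pak \cite[Theorem 3.1]{CLP99} proved that on a finite state space it cannot: the mixing times $\tau$ of a chain and $\htau$ of any of its lifts satisfy
\begin{equation} \label{IneqCLP}
\tau = O\Big( \htau^{\,2} \, \log \frac{1}{\min_{x} \pi(x)} \Big).
\end{equation}
This says nothing when $\pi$ has no atoms. Ramanan and Smith \cite{RS18} considered lazy reversible chains on compact subsets of $\mathbb{R}^{d}$ or $\mathbb{T}^{d}$ that move by sampling from $\pi$ restricted to a set of measure at least $\pi_{\ast}$. Under regularity assumptions, and a minorization condition with constants $\beta, \gamma \in (0,1]$, their main result \cite[Theorems 1 and 3]{RS18} states that
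\begin{equation} \label{IneqRS}
\tau \leq \frac{512}{\gamma} \, \log \Big( \frac{2}{\sqrt{\beta}} \Big) \, \htau^{\,2} \, \log \Big( \frac{4}{\pi_{\ast}} \Big).
\end{equation}
Our main result, Theorem \ref{ThmMain}, gives the stronger inequality
\begin{equation} \label{IneqMain}
\tau \leq 17 \, \htau^{\,2} \, \log \Big( \frac{4}{\pi_{\ast}} \Big)
\end{equation}
when the state space is the support of $\pi$. It also treats states outside the support. A lift carries no information about these, and in their presence the hypotheses printed in \cite{RS18} need a small correction, after which Theorem \ref{ThmMain} again gives \eqref{IneqRS} (see Remark \ref{RemCompare}).

We now compare the proofs. The argument in \cite{RS18}, like that in \cite{CLP99}, passes through the conductance $\Phi$. The easy half is $\htau \geq 1/(4\Phi)$. To bound $\tau$ in terms of $\Phi$, the authors refine the evolving set method of \cite{MP05} for finite chains, build Metropolis chains on a sequence of grids, and control the mixing times, conductances and minorization constants of these chains in the limit. Two shorter routes can be assembled from the literature. The first keeps the conductance and invokes a Cheeger-type theorem for general state spaces \cite{LaSo88, LoSi93}. The second replaces the conductance by the singular value gap of the generator of the lift. Chatterjee \cite[Theorems 1.3 and 1.4]{Cha23} compares this gap with the Poincar\'e constant and with the mixing time on finite spaces, and Xu \cite[Theorem 4]{Xu26} compares it with the mixing time on standard Borel spaces. Eberle and L\"orler use it to obtain square-root bounds on the $L^{2}$ relaxation times of lifts (see \cite[Theorem 11 and Remark 12]{EL24}, and also \cite{EL26}).

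Our proof uses neither intermediate quantity, and so needs none of the theorems about them. We follow an observable along a stationary trajectory of the lift. With probability at least $\frac14$ it crosses its median in $\htau$ steps, so its one-step increments cannot be much smaller than its standard deviation divided by $\htau$. These increments have the same law for the lift and for the original chain. This is already a Poincar\'e inequality for the original chain, and a single induction on time turns it into \eqref{IneqMain}.

Up to its constant, this Poincar\'e inequality also follows from either of the two routes above; our contribution is the direct argument. Several of its ingredients are borrowed. Applying Cauchy--Schwarz along a path is the method of Diaconis and Stroock \cite{DS91}, and taking the trajectories of a rapidly mixing chain as the paths goes back to Sinclair \cite{Sin92}. Centering at a median is familiar from proofs of Cheeger's inequality. The one-step decay of variance for lazy chains is due to Mihail \cite{Mih89} and Fill \cite{Fil91}. The first move of a chain is used as a warm start in \cite{BC09} and in \cite{RS18}. Finally, it is well known that large holding probabilities obstruct fast convergence \cite[Theorem 5.1]{RT96}. We prove everything that we use.

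The paper is arranged as follows. Section \ref{SecDefs} contains the definitions and the statements of our results. We prove the Poincar\'e inequality in Section \ref{SecPoincare}, deduce a lifting bound on arbitrary state spaces in Section \ref{SecGeneral}, and obtain Theorem \ref{ThmMain} in Section \ref{SecDerivation}. Appendix \ref{AppFinite} recovers \eqref{IneqCLP} for lazy chains, and Appendix \ref{AppSupport} shows why states outside the support need a hypothesis of their own.

\section{Definitions, Assumptions and Main Results} \label{SecDefs}

\subsection{Notation and Definitions}

Let $K$ be a transition kernel on a measurable space $(\Omega, \mathcal{A})$, with stationary distribution $\pi$. All functions $g$ below are real-valued, bounded and measurable. We write $\mu(g) = \int g \, d\mu$ and $Kg(x) = \int g(y) K(x,dy)$, and we set
\[
\| g \|^{2} := \pi(g^{2}), \qquad \Var(g) := \| g - \pi(g) \|^{2}, \qquad D(g) := \iint (g(x) - g(y))^{2} \, K(x,dy) \, \pi(dx).
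\]
When $\pi(S) > 0$, we let $\pi|_{S} := \pi(S \cap \cdot)/\pi(S)$. The total variation distance is $\| \mu - \nu \|_{TV} := \sup_{A \in \mathcal{A}} |\mu(A) - \nu(A)|$, and the \textit{mixing time} of $K$ is
\[
\tau := \inf \Big\{ t \in \{0,1,2,\ldots\} \, : \, \sup_{x \in \Omega} \| K^{t}(x,\cdot) - \pi \|_{TV} < \tfrac14 \Big\}.
\]
If $\Omega$ is a metric space, $\supp \pi$ is the set of points all of whose neighborhoods have positive measure. We use the notion of lift from \cite[Definition 2.2]{RS18}.

\begin{defn}[Lift] \label{DefLift}
Let $\widehat{K}$ be a kernel on a measurable space $\widehat{\Omega}$, with stationary distribution $\widehat{\pi}$, and let $\{\widehat{X}_{t}\}_{t \geq 0}$ be the associated chain started from $\widehat{\pi}$. We call $\widehat{K}$ a lift of $K$ if there is a measurable map $f : \widehat{\Omega} \to \Omega$ such that $Y_{t} := f(\widehat{X}_{t})$ satisfies
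\[
\P[\, Y_{1} \in A \mid Y_{0} \in S \,] = \int K(x,A) \, \pi|_{S}(dx)
\]
for all $A, S \in \mathcal{A}$ with $\pi(S) > 0$. The mixing time of $\widehat{K}$ is denoted by $\htau$.
\end{defn}

Taking $S = \Omega$ shows that $Y_{1}$, and hence every $Y_{t}$, has law $\pi$. It follows that $\P[Y_{0} \in S, Y_{1} \in A] = \int_{S} K(x,A) \pi(dx)$ for all $S, A \in \mathcal{A}$. By stationarity,
\begin{equation} \label{EqPairs}
(Y_{t}, Y_{t+1}) \text{ has law } \pi(dx) K(x,dy) \text{ for every } t \geq 0.
\end{equation}

\subsection{Statement of Results}

\begin{assumptions} \label{AsmpMain}
The space $\Omega$ is a compact subset of $\mathbb{R}^{d}$ or $\mathbb{T}^{d}$ with its Borel $\sigma$-algebra, $\pi$ has no atoms, and the following two conditions hold:
\begin{enumerate}
\item There is a constant $\pi_{\ast} \in (0,1]$ such that, for every $x \in \Omega$,
\begin{equation} \label{EqRep}
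K(x,\cdot) = \alpha_{x} \delta_{x} + (1 - \alpha_{x}) \nu_{x}
\end{equation}
for some $\alpha_{x} \in [\frac12, 1)$ and some probability measure $\nu_{x} \leq \pi / \pi_{\ast}$.
\item For each $\epsilon > 0$ there is a $\delta > 0$ such that $\| K(x,\cdot) - K(y,\cdot) \|_{TV} \leq \min(\alpha_{x}, \alpha_{y}) + \epsilon$ whenever $|x - y| \leq \delta$.
\end{enumerate}
\end{assumptions}

\begin{thm}[Square-Root Bound for Lifts] \label{ThmMain}
Let $K$ satisfy Assumptions \ref{AsmpMain}, and let $\widehat{K}$ be any lift of $K$. Then $\htau \geq 1$, and:
\begin{enumerate}
\item[(a)] If $\supp \pi = \Omega$, then $\tau \leq 17 \, \htau^{\,2} \log (4/\pi_{\ast})$.
\item[(b)] More generally, if $\kappa \in (0,1]$ and $\alpha_{x} \leq 1 - \kappa$ for all $x \notin \supp \pi$, then
\[
\tau \leq 17 \, \max \Big( \htau^{\,2}, \frac{1}{8 \kappa} \Big) \log \Big( \frac{4}{\pi_{\ast}} \Big).
\]
\end{enumerate}
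\end{thm}

\begin{remark} \label{RemCompare}
We explain how this yields Theorems 1 and 3 of \cite{RS18}. The conclusion of the first is \eqref{IneqRS}. The conclusion of the second is \eqref{IneqRS} with $1024$ in place of $512$, once its negative factor $\log(\sqrt{\beta}/2)$ is read as $\log(2/\sqrt{\beta})$.
\begin{enumerate}
\item Both theorems assume that $\pi$ has a density, that our condition (2) holds, and that \eqref{EqRep} holds with $\nu_{x}$ a countable mixture $\sum_{U} K_{x,U} \, \pi|_{U}$ over sets with $\pi(U) \geq \pi_{\ast}$. Such a mixture is at most $\pi/\pi_{\ast}$, so Assumptions \ref{AsmpMain} hold.

\item Since $\beta, \gamma \leq 1$, we have $512 \gamma^{-1} \log(2/\sqrt{\beta}) > 354/\gamma > 17$. Thus, when $\pi$ has full support, part (a) gives \eqref{IneqRS} without any of the remaining hypotheses of \cite{RS18}.

\item The constants $\beta$ and $\gamma$ come from condition (2.7) of \cite{RS18}, which is printed as
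\begin{equation} \label{IneqMinor}
\int_{S} (1 - \alpha_{x}) \sum_{U} K_{x,U} \, \pi|_{U}(dx) + \sup_{x \in S} \alpha_{x} \leq \gamma \qquad \text{whenever } \pi(S) \leq \beta.
\end{equation}
Its role there is to supply the discrete condition (2.13), whose right-hand side is $1 - \gamma$ rather than $\gamma$. If \eqref{IneqMinor} is corrected to match, then taking $S = \{x\}$ gives $\alpha_{x} \leq 1 - \gamma$. Part (b) then gives $\tau \leq 17 \gamma^{-1} \htau^{\,2} \log(4/\pi_{\ast})$, and hence \eqref{IneqRS}, whatever the support of $\pi$.

\item If \eqref{IneqMinor} is kept as printed, part (b) with $\kappa = 1 - \gamma$ still gives \eqref{IneqRS} for every support, provided that $\gamma \leq 0.99$. This leaves only the uncorrected condition with $\gamma > 0.99$ and $\supp \pi \neq \Omega$. In that case \eqref{IneqRS} can be false, as Appendix \ref{AppSupport} shows.
\end{enumerate}
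\end{remark}

The lift enters the proof of Theorem \ref{ThmMain} only through the following inequality, which holds for any kernel with stationary distribution $\pi$ on any measurable space.

\begin{thm}[Poincar\'e Inequality from a Lift] \label{ThmPoincare}
If $K$ has a lift with mixing time $\htau < \infty$, then every function $g$ satisfies
\[
\Var(g) \leq 4 \, \htau^{\,2} D(g).
\]
\end{thm}

\begin{example}
Fix $0 < c < \frac14$, and consider the walk on the circle $\mathbb{T}$ that holds with probability $\frac12$ and otherwise takes a uniform step in $[-c,c]$. Example 1 of \cite{RS18} asks whether it has lifts with $\htau = O(1/(c \log c^{-1}))$ as $c \to 0$. It does not. If $g$ is the distance to $0$, then $\Var(g) = \frac{1}{48}$ and $D(g) \leq c^{2}/6$, so Theorem \ref{ThmPoincare} gives $\htau \geq 1/(6c)$. (The conductance of a half circle gives a bound of the same order.)
\end{example}

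\section{Median Crossing Bound} \label{SecPoincare}

\begin{proof}[Proof of Theorem \ref{ThmPoincare}]
Adding a constant to $g$ changes neither side, so we may assume that $0$ is a median: $\pi(g \geq 0) \geq \frac12$ and $\pi(g \leq 0) \geq \frac12$. In the notation of Definition \ref{DefLift}, let $Z_{t} = g(Y_{t})$, and let $T = \htau$.

Given $\widehat{X}_{0}$, the law of $\widehat{X}_{T}$ is within $\frac14$ of $\widehat{\pi}$ in total variation, so the law of $Y_{T}$ is within $\frac14$ of $\pi$. Each of the events $\{Z_{T} \geq 0\}$ and $\{Z_{T} \leq 0\}$ therefore has conditional probability at least $\frac14$. On one of them, determined by the sign of $Z_{0}$, we have $|Z_{T} - Z_{0}| \geq |Z_{0}|$. Hence
\[
\tfrac14 \Var(g) \leq \tfrac14 \E[Z_{0}^{2}] \leq \E[(Z_{T} - Z_{0})^{2}] \leq T \sum_{t=0}^{T-1} \E[(Z_{t+1} - Z_{t})^{2}] = T^{2} D(g),
\]
where the last two steps are the Cauchy--Schwarz inequality and \eqref{EqPairs}.
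\end{proof}

\section{General Lifting Bound} \label{SecGeneral}

In this section, $(\Omega, \mathcal{A})$ is still an arbitrary measurable space.

\begin{thm}[Convergence from a Single State] \label{ThmGeneral}
Let $K$ satisfy condition (1) of Assumptions \ref{AsmpMain} and have a lift with $1 \leq \htau < \infty$. Let $0 < \lambda \leq 1/(8 \htau^{\,2})$. Then, for every $x$ with $\alpha_{x} \leq 1 - \lambda$ and every $t \geq 0$,
\begin{equation} \label{IneqPointwise}
\| K^{t}(x,\cdot) - \pi \|_{TV} \leq \frac{(1 - \lambda/2)^{t}}{\sqrt{\pi_{\ast}}}.
\end{equation}
If $\alpha_{x} \leq 1 - \lambda$ for all $x \in \Omega$, then $\tau \leq \frac{17}{8\lambda} \log(4/\pi_{\ast})$.
\end{thm}

\begin{proof}
Set $r = 1 - \lambda/2$. We first show that $K$ contracts functions of mean zero. For every function $g$ and every $x \in \Omega$,
\begin{align*}
K(g^{2})(x) - (Kg(x))^{2} &= \frac12 \iint (g(y) - g(z))^{2} K(x,dy) K(x,dz) \\
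&\geq \alpha_{x} \int (g(x) - g(y))^{2} K(x,dy),
\end{align*}
where we have expanded the product measure using \eqref{EqRep} and kept only the two cross terms. We integrate against the stationary measure $\pi$ and use $\alpha_{x} \geq \frac12$. If $\pi(g) = 0$, Theorem \ref{ThmPoincare} then gives
\[
\| g \|^{2} - \| Kg \|^{2} \geq \tfrac12 D(g) \geq \lambda \| g \|^{2}.
\]
Thus $\| Kg \| \leq \sqrt{1 - \lambda} \, \| g \| \leq r \| g \|$.

Now fix $A \in \mathcal{A}$ and let $g_{t} = K^{t}(\cdot, A) - \pi(A)$. These functions have mean zero and satisfy $g_{t+1} = K g_{t}$ and $\| g_{0} \| \leq \frac12$, so $\| g_{t} \| \leq r^{t}/2$. By Cauchy--Schwarz and the bound $\nu_{x} \leq \pi/\pi_{\ast}$,
\[
| \nu_{x}(g_{t}) | \leq \sqrt{\nu_{x}(g_{t}^{2})} \leq \frac{r^{t}}{2 \sqrt{\pi_{\ast}}}.
\]
Fix $x$ with $\alpha_{x} \leq 1 - \lambda$. We prove that $|g_{t}(x)| \leq r^{t}/\sqrt{\pi_{\ast}}$ by induction on $t$. This is clear for $t = 0$, and if it holds at time $t$, then \eqref{EqRep} gives
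\[
| g_{t+1}(x) | \leq \alpha_{x} | g_{t}(x) | + (1 - \alpha_{x}) | \nu_{x}(g_{t}) | \leq \frac{1 + \alpha_{x}}{2} \cdot \frac{r^{t}}{\sqrt{\pi_{\ast}}} \leq \frac{r^{t+1}}{\sqrt{\pi_{\ast}}}.
\]
Since $A$ was arbitrary, this proves \eqref{IneqPointwise}.

Finally, let $L = \log(4/\pi_{\ast})$. Since $r < e^{-\lambda/2}$, the right-hand side of \eqref{IneqPointwise} is less than $\frac14$ at $t = \lceil 2L/\lambda \rceil$. This time is at most $17L/(8\lambda)$, because $L/(8\lambda) \geq 1$.
\end{proof}

\section{Derivation of Theorem \ref{ThmMain} from Theorem \ref{ThmGeneral}} \label{SecDerivation}

It remains to bound the holding probabilities. We do this by applying Theorem \ref{ThmPoincare} to the indicator of a small ball.

\begin{proof}[Proof of Theorem \ref{ThmMain}]
We may assume that $\htau < \infty$. Fix $x \in \supp \pi$ and $\epsilon > 0$. Let $S \subset \Omega$ be a ball about $x$ whose radius is at most the $\delta$ of condition (2), and note that $\pi(S) > 0$. Since $\pi$ has no atoms, neither does any $\nu_{y}$. For $y \in S \setminus \{x\}$, condition (2) therefore gives
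\[
\alpha_{x} = K(x,\{x\}) - K(y,\{x\}) \leq \alpha_{y} + \epsilon.
\]
Hence $K(y,S^{c}) \leq 1 - \alpha_{y} \leq 1 - \alpha_{x} + \epsilon$ for all $y \in S$. By stationarity, the flows into and out of $S$ are equal, so $D(\mathbf{1}_{S}) = 2 \int_{S} K(y,S^{c}) \pi(dy)$. Theorem \ref{ThmPoincare} now gives
\[
\pi(S) (1 - \pi(S)) \leq 8 \, \htau^{\,2} \, \pi(S) \, (1 - \alpha_{x} + \epsilon).
\]
Divide by $\pi(S)$, shrink the ball so that $\pi(S) \to 0$, and then let $\epsilon \to 0$. We obtain
\[
1 \leq 8 \, \htau^{\,2} (1 - \alpha_{x}) \qquad \text{for all } x \in \supp \pi.
\]
The support is nonempty, so $\htau \geq 1$. In the setting of part (b), we conclude that $\alpha_{x} \leq 1 - \lambda$ for all $x \in \Omega$, where $\lambda = \min( 1/(8 \htau^{\,2}), \kappa )$. Part (b) now follows from Theorem \ref{ThmGeneral}, and part (a) is the case $\kappa = 1$.
\end{proof}

\appendix

\section{The Bound on Finite Spaces} \label{AppFinite}

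Let $\Omega$ be a finite set with at least two points, and suppose that $\pi(x) > 0$ and $K(x,\{x\}) \geq \frac12$ for all $x$. Every probability measure on $\Omega$ is at most $\pi / \min_{x} \pi(x)$, so \eqref{EqRep} holds with $\alpha_{x} = \frac12$ and $\pi_{\ast} = \min_{x} \pi(x)$. Applying Theorem \ref{ThmPoincare} to a nonconstant function shows that every lift has $\htau \geq 1$. Theorem \ref{ThmGeneral} with $\lambda = 1/(8\htau^{\,2})$ then gives
\[
\tau \leq 17 \, \htau^{\,2} \log \frac{4}{\min_{x} \pi(x)},
\]
which is \eqref{IneqCLP} for lazy chains.

\section{A Slow State Outside the Support} \label{AppSupport}

Fix $0 < \eta \leq \frac12$. Let $\Omega = [0,1] \cup \{2\}$, let $\pi$ be Lebesgue measure on $\Omega$, and let
\[
K(x,\cdot) = \alpha_{x} \delta_{x} + (1 - \alpha_{x}) \pi, \qquad \alpha_{x} = \tfrac12 \text{ for } x \in [0,1], \qquad \alpha_{2} = 1 - \eta.
\]
This kernel is reversible, $\pi$ has constant density, and the only set $U$ in the mixture is the interval $[0,1]$, so that $\pi_{\ast} = 1$. Condition (2) of Assumptions \ref{AsmpMain} holds with $\delta = \frac12$. Inequality \eqref{IneqMinor} holds with $\beta = \eta$ and $\gamma = 1$, since its left-hand side is at most $\frac{\eta}{2} + 1 - \eta$. Thus $K$ satisfies all of \cite[Assumptions 2.4]{RS18} as printed.

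The kernel $\widehat{K}(x,\cdot) = \frac12 \delta_{x} + \frac12 \pi$ on $\Omega$ agrees with $K$ for $\pi$-almost every $x$. It is therefore a lift of $K$ under the identity map, and its mixing time is $\htau = 3$. On the other hand, $K^{t}(2,\{2\}) = (1 - \eta)^{t} \geq 1 - \eta t$, so $\tau > 3/(4\eta)$. The right-hand side of \eqref{IneqRS} is only of order $\log(1/\eta)$, so \eqref{IneqRS} fails for small $\eta$. The same example shows that the term of order $1/\kappa$ in Theorem \ref{ThmMain}(b) cannot be removed.

\end{document}
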